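# A Short Analysis of Distinct Values Estimators for Power Law Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motwani and Vassilvitskii proposed to estimate the number $D$ of distinct values in Zipfian data by matching the number of distinct values in a sample to its expectation. Their main theorem states that, once the sample size slightly exceeds the reciprocal of the smallest probability, the ratio error is below $1+\epsilon$ except with probability $2\exp(-\Omega(D)\epsilon^2)$. We give a short, self-contained proof. Its key step is a tangent-line inequality: adding one value to the support raises the expected count by at least the probability that this value is sampled twice or more. The proof treats every skew at once, gives an absolute constant in the exponent, and avoids two gaps in the published argument. We also give a short analysis of the same authors' exact algorithm.

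## 1 Introduction

A query optimizer often needs the number of distinct values in a column but can afford to read only a sample of the rows. Without assumptions on the data, a sample says little. Charikar, Chaudhuri, Motwani, and Narasayya [3] showed that in the worst case a small ratio error requires reading a large fraction of the table.

Several kinds of assumptions have been used to get around this bound. If every value has probability at least $1/k$, polynomial approximation gives estimators with optimal sample size for additive error $\epsilon k$ [13]. For text, Hidaka [6] fits a Zipfian distribution to the observed distinct counts using an approximate likelihood. Neither work gives the ratio error guarantee studied here.

That guarantee is due to Motwani and Vassilvitskii [11], who assume a Zipfian distribution of known skew. They give an exact algorithm and an approximate one, both with sample sizes independent of the size of the table. We know of no proof of their theorem on the approximate algorithm other than the original argument.

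**1.1 Our Results** We prove the main theorem for Zipfian distributions [11, Theorem 5.1], for the same estimator and with a slightly smaller sample. For every skew and every $0<\epsilon\le1$, the failure probability is at most $2\exp(-\epsilon^2D/512)$. The proof rests on two facts:

- The observed number of distinct values satisfies Hoeffding's bound for $D$ independent coins.
- Its expectation, as a function of the support size, has slope at least $1/8$ in the relevant range.

The first fact is known. It follows from the negative association results of Dubhashi and Ranjan [5], and sharper forms appear in [2]. We include a short direct proof, using a standard coupling from occupancy problems [1] in the manner of Janson [8]. The second fact replaces most of the analysis in [11]. It is a quantitative use of the concavity behind the majorization theorem of Wong and Yue [12].

We also reprove the guarantee for the exact algorithm [11, Theorem 4.1]. For this we adapt the multiplicative drift analysis of coupon collecting (see [4] and [9, Theorem 2.7]). Mizuno and Komatsuzaki [10] prove the uniform case of the lemma we need by another method.

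Section 2 fixes notation, and Section 3 compares our proof with the original. Section 4 treats the exact algorithm. Section 5 proves the main theorem and depends only on Section 2.

## 2 Preliminaries

Let $\mathcal F=\{\mathcal P_1,\mathcal P_2,\ldots\}$ be a known family of distributions, where $\mathcal P_d$ gives the values $1,\ldots,d$ probabilities

$$Pr_1(\mathcal P_d)\ge\cdots\ge Pr_d(\mathcal P_d)>0.$$

Write $q_d=Pr_d(\mathcal P_d)$ for the smallest of these. As in the analysis of [11], a sample consists of independent draws from $\mathcal P_D$, with $D$ unknown. Sample sizes are rounded up to integers. Let $f_{in}(r)$, or simply $f_{in}$, be the number of distinct values among the first $r$ draws. The *ratio error* of an estimate $\widehat D$ is $\max(\widehat D/D,\,D/\widehat D)$.

The family is *monotone* if $Pr_i(\mathcal P_d)\ge Pr_i(\mathcal P_{d+1})$ whenever $i\le d$. In that case $q_d$ is nonincreasing, because $q_{d+1}\le Pr_d(\mathcal P_{d+1})\le q_d$.

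The Zipfian family of skew $\theta\ge0$ is given by

$$Pr_i(\mathcal P_d)=\frac1{i^\theta N_{d,\theta}},\qquad N_{d,\theta}=\sum_{i=1}^d i^{-\theta}.$$

It is monotone, and $1/q_d=d^\theta N_{d,\theta}$. The ratio $N_{d,\theta}/d$ is the running average of a nonincreasing sequence, so it is itself nonincreasing. Hence

$$\frac1{q_d}\le\Big(\frac dD\Big)^{1+\theta}D^\theta N_{D,\theta}\qquad\text{for } d\ge D. \tag{2.1}$$

The only result we quote is Hoeffding's lemma [7]: if $X$ takes values in $[0,1]$, then $E[e^{\lambda(X-E[X])}]\le e^{\lambda^2/8}$ for all real $\lambda$.

## 3 Estimators

Both estimators use only the number of distinct values in the sample. The exact one samples until this number is small compared with the sample size. The approximate one fixes the sample size and returns the support size under which the observed number would be the expected one. Our target is the following statement about the latter.

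THEOREM 3.1. ([11, Theorem 5.1]) *On Zipfian data, with $r=(1+2\epsilon)^{1+\theta}D^\theta N_{D,\theta}$ draws, the approximate estimator has ratio error less than $1+\epsilon$ except with probability $2\exp(-\Omega(D)\epsilon^2)$.*

Here $\epsilon$ is understood to be bounded, say $\epsilon\le1$. We prove a bound for every $\epsilon>0$, and show in Section 5.3 that the exponent cannot remain quadratic as $\epsilon\to\infty$.

The argument in [11] first applies Azuma's inequality to the $r$ draws. It then compares the expected numbers of unseen values under $D$ and $\widehat D$ term by term, with separate cases for $\theta<1$ and $\theta\ge1$. Finally, it shows that $\Omega(D)$ values remain unseen in expectation.

Two of these steps need to be replaced in any case:

1. Azuma's inequality gives an exponent of at most $\epsilon^2D^2/(2r)$. For $\theta\ge1$ we have $r\ge D\ln D$, so this is not $\Omega(D)\epsilon^2$.
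2. The proof of [11, Lemma 5.2] equates the expected number of unseen values under $\widehat D$ with the actual number of unseen values. The former is $\widehat D-f_{in}$ and the latter is $D-f_{in}$, so they agree only when the estimate is exact.

Our proof works with differences between consecutive support sizes. It needs no ratios of sums, no cases on $\theta$, and no lower bound on the number of unseen values.

## 4 Exact Algorithm

The following definition and algorithm are from [11].

DEFINITION 4.1. *A family is $c$-regular if it is monotone and $q_d\le c\,q_{d+1}$ for all $d$.*

Necessarily $c\ge1$. By (2.1), the Zipfian family is $2^{1+\theta}$-regular.

**Algorithm 1** (Exact Count). Let $Stop(t)=6\ln(t+1)/q_{t+1}$.

1. Take $r=\lceil Stop(3)\rceil$ draws.
2. While $r<Stop(f_{in}(r))$, extend the sample so that $r$ grows by a factor of $c\log_34$.
3. Output $f_{in}(r)$.

**4.1 Analysis** We show that the sample is unlikely to stay at $t$ or fewer values for long when more values exist.

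LEMMA 4.1. *For a monotone family and $1\le t<D$,*

$$\Pr[f_{in}(r)\le t]\le(t+1)e^{-rq_{t+1}}.$$

*Proof.* Let $U_s=\max(0,\,t+1-f_{in}(s))$. If $k\le t$ values have been seen after $s$ draws, their total probability is at most

$$\sum_{i\le k}Pr_i(\mathcal P_D)\le\sum_{i\le k}Pr_i(\mathcal P_{t+1})\le1-(t+1-k)\,q_{t+1}.$$

So the next draw is new with conditional probability at least $U_sq_{t+1}$. This gives $E[U_{s+1}]\le(1-q_{t+1})E[U_s]$. Since $U_0=t+1$, we get $\Pr[U_r\ge1]\le E[U_r]\le(t+1)e^{-rq_{t+1}}$. ∎

THEOREM 4.1. *For a $c$-regular family, Exact Count outputs $D$ with probability greater than $0.95$. It always uses $O(\log(D+1)/q_D)$ draws, with a constant depending only on $c$.*

*Proof.* If the output is $t<D$, then the first $\lceil Stop(t)\rceil$ draws contain at most $t$ values. By Lemma 4.1, this has probability at most $(t+1)^{-5}$. The output never exceeds $D$, so the failure probability is at most $\sum_{t\ge1}(t+1)^{-5}<0.05$.

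The function $Stop$ is increasing, so the sample is extended only while $r<Stop(D)$. Both $Stop(3)$ and $Stop(D)$ are at most $Stop(D+2)\le6c^3\ln(D+3)/q_D$. Up to rounding, the final sample size is at most $c\log_34$ times this bound. ∎

## 5 Approximate Algorithm

We now fix the sample size $r$. The expected number of distinct values in $r$ draws from $\mathcal P_d$ is

$$F(d)=d-\sum_{i=1}^d\big(1-Pr_i(\mathcal P_d)\big)^r.$$

**5.1 Zipfian Distributions** When $\theta$ is known, $F$ can be computed. The estimator of [11] returns $\widehat D$ with $F(\widehat D)=f_{in}$.

This equation need not have an integer solution, so we allow any rounding or interpolation. That is, $\widehat D$ may be any number in an interval $[k,k+1]$, where $k$ is a positive integer with

$$F(k)\le f_{in}\le F(k+1).$$

If there is no such $k$, we count the run as a failure.

**5.2 Analysis** We first show that $f_{in}$ is close to $F(D)$. We then show that $F$ is steep enough for this to force $\widehat D$ to be close to $D$.

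LEMMA 5.1. *For every $t>0$,*

$$\Pr\big[\,|f_{in}-F(D)|\ge t\,\big]\le2e^{-2t^2/D}.$$

*Proof.* The case $D=1$ is trivial, so let $D\ge2$. Write $f_{in}=I_1+\cdots+I_D$, where $I_j$ indicates that value $j$ is sampled. Fix $j$ and a real $\lambda$, and put $W=e^{\lambda(I_1+\cdots+I_{j-1})}$.

Redraw each occurrence of $j$ in the sample until it becomes some other value. The result is distributed as the sample conditioned on $I_j=0$, and no value other than $j$ has been lost. Thus $E[W\mid I_j=0]$ is at least $E[W]$ when $\lambda\ge0$, and at most $E[W]$ when $\lambda\le0$. In both cases, the identity $e^{\lambda I_j}=e^\lambda-(e^\lambda-1)(1-I_j)$ gives

$$E[We^{\lambda I_j}]=e^\lambda E[W]-(e^\lambda-1)\Pr[I_j=0]\,E[W\mid I_j=0]\le E[W]\,E[e^{\lambda I_j}].$$

By induction on $j$ and Hoeffding's lemma,

$$E\big[e^{\lambda(f_{in}-F(D))}\big]\le\prod_{j=1}^DE\big[e^{\lambda(I_j-E[I_j])}\big]\le e^{D\lambda^2/8}.$$

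Markov's inequality with $\lambda=\pm4t/D$ bounds each tail by $e^{-2t^2/D}$. ∎

For the second step, observe that a new value takes its mass from values at least as likely as itself. By concavity, they lose less from this transfer than it gains.

LEMMA 5.2. *For a monotone family, $F$ is nondecreasing. Moreover, $F(d)-F(d-1)\ge1/8$ whenever $d\ge2$ and $r\ge1/q_d$.*

*Proof.* Write $q=q_d$, $p_i=Pr_i(\mathcal P_d)$ and $p_i'=Pr_i(\mathcal P_{d-1})$. For $i<d$ we have $q\le p_i\le p_i'$, so the mean value theorem gives

$$(1-p_i)^r-(1-p_i')^r\le r(1-q)^{r-1}(p_i'-p_i).$$

Summing over $i<d$ and using $\sum_{i<d}(p_i'-p_i)=q$, we obtain

$$F(d)-F(d-1)\ge1-(1-q)^r-rq(1-q)^{r-1}=\Pr[\mathrm{Bin}(r,q)\ge2]\ge0.$$

If $r\ge1/q$, then $r\ge2$, and this probability is at least its value at $q=1/r$, which is

$$1-\Big(1-\frac1r\Big)^r-\Big(1-\frac1r\Big)^{r-1}\ge1-\frac1e-\frac12>\frac18.$$

Here we used Bernoulli's inequality in the form $(1+\frac1{r-1})^{r-1}\ge2$. ∎

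The two lemmas give the main theorem.

THEOREM 5.1. *Let $\theta\ge0$ and $\epsilon>0$. Take $r\ge(1+\epsilon)^{1+\theta}D^\theta N_{D,\theta}$ draws from the Zipfian distribution of skew $\theta$ on $D$ values. Then $\max(\widehat D/D,\,D/\widehat D)<1+\epsilon$ except with probability at most*

$$2\exp\Big(-\frac{\epsilon^2D}{128(1+\epsilon)^2}\Big).$$

*Proof.* Let $\eta=\epsilon/(1+\epsilon)$. We may assume $\eta D\ge2$, since otherwise the bound exceeds $1$. Then $m=\lceil\eta D/2\rceil$ is less than $\eta D$, so

$$\frac D{1+\epsilon}<D-m<D+m<(1+\epsilon)D.$$

By (2.1), $r\ge1/q_{D+m}\ge1/q_d$ for all $d\le D+m$. Lemma 5.2 therefore gives

$$F(D-m)\le F(D)-\frac m8,\qquad F(D+m)\ge F(D)+\frac m8.$$

By Lemma 5.1 with $t=m/8$, we have $F(D-m)<f_{in}<F(D+m)$ except with probability at most

$$2e^{-m^2/(32D)}\le2e^{-\eta^2D/128}.$$

When $f_{in}$ lies in this range, $\widehat D$ exists and belongs to $[D-m,\,D+m]$, because $F$ is nondecreasing. ∎

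The sample size in Theorem 3.1 satisfies this hypothesis, and for $\epsilon\le1$ the bound is at most $2\exp(-\epsilon^2D/512)$. This proves Theorem 3.1, with a constant independent of $\theta$. Any other bounded range of $\epsilon$ changes only the constant.

**5.3 Discussion** The Zipfian assumption entered only through monotonicity and (2.1). The same proof therefore gives the same guarantee for every monotone family, provided $r\ge1/q_{\lfloor(1+\epsilon)D\rfloor}$. In [11], other families were left to a separate analysis in each case.

Finally, Theorem 3.1 cannot hold with a single constant for unbounded $\epsilon$. Take $\theta=0$, positive integers $\epsilon$ and $a$, $D=2(1+\epsilon)a$, and $r=(1+2\epsilon)D$. With probability

$$(a/D)^r=\exp\big(-(1+2\epsilon)\ln(2+2\epsilon)\,D\big),$$

every draw lies in $\{1,\ldots,a\}$. In that event $f_{in}\le a<2a(1-1/e)\le F(2a)$. Hence $\widehat D\le2a=D/(1+\epsilon)$, and the estimator fails. For any fixed $\gamma>0$, this probability exceeds $2\exp(-\gamma\epsilon^2D)$ once $\epsilon$ is large.
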